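# THE LIMITS OF FILTER SHAPING FOR SPECTRALLY NORMALIZED TWO-LAYER CONVOLUTIONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Filter shaping selects the support of a convolutional filter so as to lower the complexity of the network. We study how much it can save when the convolutional layer is bounded in operator norm. We consider two-layer ReLU networks with one input channel, cyclic convolution of stride one, and inputs and output weights of Euclidean norm at most one. Suppose that $D$ filters share a shape of $k$ taps inside a window of $M$ sites, and let $\tau=\min\{k,\ln(2M/k)\}$. For every shape, agnostic learning to a small excess absolute loss $\varepsilon$ needs at least of order

$$\Big(\ln k+\frac{kD}{D+\tau}\Big)\varepsilon^{-2}$$

examples. We construct an explicit shape that attains this order whenever $D=1$ or $\tau\le k/\ln k$. For samples of size at least a constant times $k\ln k$, the corresponding lower bound on Gaussian complexity holds for all shapes under a single input distribution. That distribution can rank pixel offsets by correlation exactly as any given dataset does.

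## 1 INTRODUCTION

A convolutional neural network (CNN) reads its input through a small set of offsets, the shape of its filters. The usual shape is a square. Li et al. (2017) proposed to treat the shape as a design variable. They related the Gaussian complexity of a two-layer CNN to the correlation between the pixels under the filter, and they selected the most correlated offsets. This leads to a quantitative question: with the number of taps fixed, how far can their placement lower the complexity?

Li et al. bound the filter weights in $\ell_1$ norm, and their estimate depends only logarithmically on the size of the problem. Much later work instead bounds the operator norm of the layer, which is the largest factor by which it can amplify an input. This is a weaker constraint, and the known estimate under it is linear in the number $k$ of taps, wherever they are placed (Vardi et al., 2022). We ask whether a well-chosen shape can recover the logarithmic dependence.

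For two-layer ReLU networks with a single filter it can, but only at a high price. Spreading the taps over a window of $M$ sites reduces the sample complexity by at most a factor of order $\ln(2M/k)$, and never below order $\ln k$. An explicit shape, the sum of a box and two lacunary sets, achieves the full reduction on all data. Additional filters use up the gain. Once their number reaches $\ln(2M/k)$, all shapes have the same worst-case sample complexity up to a constant factor.

We also show that correlation rankings offer no way around the bound on Gaussian complexity. Any dataset can be mixed with random pure tones without changing its ranking of offsets, and for moderately large samples every shape obeys the lower bound on the mixture. When the most correlated offsets form a compact patch, they are a worst possible choice there, up to a constant.

These results concern estimation error. A shape also determines which functions the network can approximate, so they do not conflict with the experimental gains reported by Li et al.

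## 2 COMPLEXITY ANALYSIS

### 2.1 SHAPED FILTERS AND SPECTRAL NORMALIZATION

Fix the spatial dimension $p$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and all unspecified constants depend only on $p$, unless stated otherwise. An input is a real function $x$ on $\mathbb Z_d^p$ with $\|x\|_2\le1$. A *shape* is a set $S$ of $k\ge2$ points in the window $\{0,\dots,n-1\}^p$. The window has $M=n^p$ sites, and we assume $d\ge2n$. A filter $w\in\mathbb R^S$ acts by

$$(w*x)(l)=\sum_{j\in S}w_j\,x(l+j).$$

A layer with $D$ filters is a matrix $W\in\mathbb R^{D\times S}$ with rows $w_1,\dots,w_D$. Let $\Gamma=(2\pi/d)\mathbb Z_d^p$ be the set of frequencies. The frequency response and the operator norm of the layer are

$$\hat W(\theta)=\sum_{j\in S}W_{\cdot j}\,e^{\mathrm i j\cdot\theta}\in\mathbb C^D,\qquad \|W\|_{\rm op}=\max_{\theta\in\Gamma}\|\hat W(\theta)\|_2 .$$

With $\sigma(z)=\max\{z,0\}$, we study the class

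$$F(S,D)=\Big\{x\mapsto\sum_{c=1}^D\langle v_c,\sigma(w_c*x)\rangle:\ \sum_c\|v_c\|_2^2\le1,\ \|W\|_{\rm op}\le1\Big\}.\tag{1}$$

This is the class of Li et al. (2017, Theorem 2) with ReLU activation and the $\ell_1$ constraint relaxed to the operator norm. Its members take values in $[-1,1]$, and translating $S$ does not change it.

Following Bartlett & Mendelson (2002), the empirical Gaussian complexity is

$$\hat G_N(S,D)=\mathbb E\sup_{f\in F(S,D)}\frac2N\sum_{i=1}^Ng_if(x_i),$$

where the $g_i$ are independent standard normal variables. Let $G_N(S,D)$ be its supremum over $x_1,\dots,x_N$. We also use the minimax excess risk

$$\mathcal R_N(S,D)=\inf_{\hat h}\sup_{P}\Big[\mathbb E|\hat h(x)-y|-\inf_{f\in F(S,D)}\mathbb E|f(x)-y|\Big].$$

Here $P$ is any law of an input $x$ and a label $y\in\{\pm1\}$. The predictor $\hat h$ is computed from $N$ independent examples and need not lie in the class. Symmetrization, applied to empirical risk minimization, gives

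$$\mathcal R_N(S,D)\le\sqrt{\pi/2}\;G_N(S,D)\le2.\tag{2}$$

### 2.2 A LOWER BOUND FOR EVERY SHAPE

The known upper bound does not distinguish between shapes.

**Theorem 1.** *(After Vardi et al. (2022, Section 5.1).) For every shape $S$ and all $D,N\ge1$, we have $G_N(S,D)\lesssim\sqrt{k/N}$.*

Vardi et al. treat one filter and Rademacher complexity. A short proof of the form above is included in Appendix D. To say how far the bound can be improved, define

$$\tau=\min\Big\{k,\ \ln\frac{2M}{k}\Big\},\qquad \Lambda=\ln k+\frac{kD}{D+\tau}.\tag{3}$$

**Theorem 2.** *For every shape $S$ and all $D,N\ge1$,*

$$\mathcal R_N(S,D)\gtrsim\min\big\{1,\sqrt{\Lambda/N}\big\}.$$

The proof is in Appendix B. The hard inputs are pure tones. After the ReLU, a constant output layer measures the magnitude of the frequency response at the frequency of the tone. A volume argument then finds many frequencies at which these magnitudes can be correlated with random signs.

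If $D\ge\tau$, then $\Lambda\ge k/2$, so Theorem 1 is tight for every shape. With 32 filters, the smallest first layer used by Li et al., this covers every window of up to $10^{13}$ sites.

### 2.3 SHAPES CHOSEN FROM CORRELATIONS

In Theorem 2 the hard distribution depends on the shape, whereas filter shaping chooses the shape from the data. The next theorem puts the choices in that order.

The correlation function of an input distribution $P$ is

$$\mathbf C_P(j)=\mathbb E\sum_lx(l)\,x(l+j).$$

Li et al. center and normalize this function, which does not change how it ranks the offsets $j$. Let $\nu_\theta$ be the law of the tone

$$x(l)=d^{-p/2}\cos(\theta\cdot l+\phi),\qquad \phi\text{ uniform on }[0,2\pi],$$

and let $\nu$ be the average of $\nu_\theta$ over $\theta\in\Gamma$. Then $\mathbf C_\nu(j)=0$ for $j\ne0$. Hence any distribution $P_0$ and the mixture $\frac12P_0+\frac12\nu$ rank the offsets identically.

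**Theorem 3.** *There is a constant $C_0$ with the following property. Let $P_0$ be any input distribution, and draw $N\ge C_0k\ln k$ inputs independently from $\frac12P_0+\frac12\nu$. Then for every shape $S$ of $k$ taps and every $D$,*

$$\mathbb E\,\hat G_N(S,D)\gtrsim\sqrt{\Lambda/N}.$$

The proof is in Appendix C.

## 3 SHAPES THAT ATTAIN THE LOWER BOUND

### 3.1 THE CONSTRUCTION

If $\tau<16+2p$, let $S^*$ be any shape of $k$ taps. Otherwise set $t=\lfloor\tau/8\rfloor$ and $u=\lceil\ln t\rceil$, and let $b=2^\beta$, with $\beta\ge0$, be the least power of two such that $btu\ge k$. In one dimension we use the set

$$S^+=\{q+b\,4^r+b\,4^{t+s}:\ 0\le q<b,\ 1\le r\le t,\ 1\le s\le u\}.$$

In $p$ dimensions we distribute the binary digits among the axes. Let $h=\lfloor\log_2n\rfloor$ and define digit vectors $\gamma_{ah+i}=2^i\mathbf e_{a+1}$ for $0\le a<p$ and $0\le i<h$. Let $Q$ be the box formed by the $b$ subset sums of $\gamma_0,\dots,\gamma_{\beta-1}$, and let $\lambda_r=\gamma_{\beta+2r}$. Put

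$$S^+=Q+\{\lambda_1,\dots,\lambda_t\}+\{\lambda_{t+1},\dots,\lambda_{t+u}\}.\tag{4}$$

There are enough digit vectors, because $b\le k$ and $u\le t$ give

$$\beta+2(t+u)\le\log_2k+\tau/2<\log_2k+\tau-1-p\le ph.$$

Thus $S^+$ consists of $btu\ge k$ distinct points of the window. Let $S^*$ be any $k$ of them.

**Theorem 4.** *For all $D,N\ge1$,*

$$G_N(S^*,D)\lesssim\sqrt{\frac{\min\{k,\ D\ln k+Dk/\tau\}}{N}}.$$

The proof is in Appendix D. It shows that a single filter on the $btu$ taps of (4) has complexity at most of order $\sqrt{b(u+\ln t)/N}$. The first lacunary set multiplies the number of taps by $t$ at the cost of a factor $\ln t$. The second multiplies it by a further $\ln t$ at constant cost.

### 3.2 COMPARISON WITH COMPACT SHAPES

Theorems 2 and 4, together with (2), identify the best shape.

**Corollary 1.** *If $D=1$ or $\tau\le k/\ln k$, then for every $N$,*

$$\min_{|S|=k}\mathcal R_N(S,D)\ \asymp\ \min_{|S|=k}G_N(S,D)\ \asymp\ \min\big\{1,\sqrt{\Lambda/N}\big\},$$

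*and $S^*$ attains this order.*

For $D=1$ this follows from $\tau\ge\ln2$. If $\tau\le k/\ln k$, the numerator in Theorem 4 is at most $2\min\{k,Dk/\tau\}\le4\Lambda$. In the remaining case, with several filters and a window nearly exponential in $k$, our bounds do not match. There the numerator exceeds $\Lambda$ by a factor of at most order $\min\{D,\ln k\}$.

| Window size $M$ | Least sample complexity for $D=1$ |
|---|---|
| $O(k)$ | $k/\varepsilon^2$ |
| $k^a$, with $a>1$ fixed | $k/(\varepsilon^2\ln k)$ |
| $ke^{k/\ln k}$ or larger | $(\ln k)/\varepsilon^2$ |

Table 1: Order of the sample complexity of the best shape, for small $\varepsilon$.

The next corollary applies to the rule that selects the most correlated offsets.

**Corollary 2.** *In the setting of Theorem 3, let $S_{\rm corr}$ consist of the $k$ most correlated offsets. Suppose that it fits, after translation, in a cube of side at most $n$ with at most $Ak$ sites. Then $\mathbb E\hat G_N(S_{\rm corr},D)\asymp\sqrt{k/N}$. If moreover $\tau\ge k/\ln k$, then*

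$$\mathbb E\hat G_N(S_{\rm corr},1)\ \asymp\ \sqrt{k/\ln k}\ \;\mathbb E\hat G_N(S^*,1).$$

*The constants depend on $A$ and $p$.*

The first claim follows from Theorem 1 and from Theorem 3 with the small cube as the window. The second then follows from Theorems 3 and 4. By Theorems 1 and 3, no two shapes of $k$ taps have a ratio of larger order on these data.

## 4 RELATED WORK

The question of minimizing Gaussian complexity over filter shapes is due to Li et al. (2017). We do not use their estimate. As printed it needs an additional term, since its right side vanishes on constant images.

The closest upper bound is that of Vardi et al. (2022). It is linear in the number of patches that contain a given pixel, which here equals $k$ for every shape. Their lower bound for fully connected networks uses an effect that we also need: a ReLU can turn nearly orthogonal signals into aligned ones. Long & Sedghi (2020), Pitas et al. (2019) and Graf et al. (2022) bound the complexity of deep CNNs through parameter counts, filter sizes and norms. Du et al. (2018) obtain estimation rates for linear CNNs. Shamir (2026) gives size-independent bounds under joint operator and Frobenius constraints, but the Frobenius norm of a convolutional layer grows with the image. To our knowledge, no earlier work determines how the placement of taps affects sample complexity under an operator-norm constraint.

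Several tools come from Banach space theory and harmonic analysis. The quantity $k/\ln(2M/k)$ is familiar from polytopes with few vertices or faces (Figiel et al., 1977; Gluskin, 1989). Lemma 4 is a standard use of Maurey's empirical method (Pisier, 1981). Riesz products, and the identification of sums of lacunary sets with bilinear forms, are classical (Varopoulos, 1967; Blei, 2001). Bourgain & Milman (1985) relate lacunarity to the cotype of translation-invariant spaces. The positive-definite kernel in Appendix B is studied by Buja et al. (1994). The projection step in Appendix C follows an idea of Rothvoss (2014), and Lemma 5 is a form of the chain rule of Maurer (2014). Our contribution is the trade-off (3) for ReLU networks, its validity for all shapes under one input distribution, and a shape that attains it uniformly over the data.

## 5 CONCLUSION

For spectrally normalized two-layer ReLU CNNs, the statistical value of filter shaping is governed by the ratio of $\ln(2M/k)$ to the number of filters. With one filter and a very large window, shaping lowers the dependence on $k$ from linear to logarithmic. With at least $\ln(2M/k)$ filters, it changes the worst-case sample complexity by only a constant factor. The exact order for many filters in nearly exponential windows remains open, as does the extension to deep networks with several channels.

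## REFERENCES

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

R. Blei. *Analysis in Integer and Fractional Dimensions*. Cambridge University Press, 2001.

J. Bourgain and V. Milman. Dichotomie du cotype pour les espaces invariants. *C. R. Acad. Sci. Paris*, 300, 1985.

A. Buja, B. F. Logan, J. A. Reeds, and L. A. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Annals of Statistics*, 22, 1994.

S. S. Du, Y. Wang, X. Zhai, S. Balakrishnan, R. Salakhutdinov, and A. Singh. How many samples are needed to estimate a convolutional or recurrent neural network? arXiv:1805.07883, 2018.

T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139, 1977.

E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, 64, 1989.

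F. Graf, S. Zeng, B. Rieck, M. Niethammer, and R. Kwitt. On measuring excess capacity in neural networks. arXiv:2202.08070, 2022.

X. Li, F. Li, X. Fern, and R. Raich. Filter shaping for convolutional neural networks. In *ICLR*, 2017.

P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. In *ICLR*, 2020.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635, 2014.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49, 2012.

K. Pitas, A. Loukas, M. Davies, and P. Vandergheynst. The role of invariance in spectral complexity-based generalization bounds. arXiv:1905.09677, 2019.

T. Rothvoss. Constructive discrepancy minimization for convex sets. In *FOCS*, 2014.

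O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 62, 1967.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.

N. Th. Varopoulos. Tensor algebras and harmonic analysis. *Acta Mathematica*, 119, 1967.

# Appendices

## A TOOLS

Throughout, the $\epsilon_i$ are independent uniform signs unless stated otherwise. Besides symmetrization, Gaussian concentration and Dudley's entropy bound, we use the following published results.

**(T1)** (Talagrand, 2014.) Let $(X_s)$ be a centered Gaussian process. If a process $(Z_s)$ satisfies $\mathbb E\exp\big((Z_s-Z_t)^2/(4\mathbb E(X_s-X_t)^2)\big)\le2$ for all $s,t$, then $\mathbb E\sup_s(Z_s-Z_{s_0})\lesssim\mathbb E\sup_sX_s$.

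**(T2)** (Talagrand, 2014.) If $z_1,\dots,z_k\in[-1,1]^m$ have mutual Euclidean distances at least $a$, then $\mathbb E\max_j\langle\epsilon,z_j\rangle\gtrsim\min\{a\sqrt{\ln k},a^2\}$.

**(T3)** (Šidák, 1967.) Centered jointly Gaussian variables satisfy $\Pr(\max_i|X_i|\le s)\ge\prod_i\Pr(|X_i|\le s)$.

**(T4)** (Maurey, 1991.) A standard Gaussian vector $g$ and a closed set $K$ satisfy $\mathbb E\exp(\operatorname{dist}(g,K)^2/4)\le1/\Pr(g\in K)$.

**(T5)** (Tropp, 2012.) If $B_1,\dots,B_m$ are independent positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $k$, then $\Pr(\|\sum_iB_i\|\ge2m)\le k(e/4)^{m/k}$.

**(T6)** (Grothendieck; see Pisier, 2012.) If a real matrix satisfies $|\sum A_{rs}\epsilon_r\epsilon'_s|\le1$ for all signs, then $\sum A_{rs}\langle z_r,z'_s\rangle\le2\max_r\|z_r\|\max_s\|z'_s\|$ for all Euclidean vectors $z_r,z'_s$.

Write $f_W$ for the network with layer $W$ and all output weights equal to $(Dd^p)^{-1/2}$. A filter $w$ multiplies the amplitude of a tone by $|\hat w(\theta)|$ and shifts its phase. Since $\mathbb E\sigma(\cos\phi)=1/\pi$,

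$$\mathbb E_{\nu_\theta}f_W=\frac1{\pi\sqrt D}\sum_{c=1}^D|\hat w_c(\theta)|.\tag{5}$$

As $F(S,1)\subset F(S,D)$, lower bounds may also use (5) with $D=1$.

The first lemma discretizes the operator norm. It is the only place where the size of the window enters the lower bounds.

**Lemma 1.** *There is a symmetric set $\mathcal A$ of at most $ke^{C(D+\tau)}$ functionals $\alpha(W)=\operatorname{Re}\langle\zeta,\hat W(\theta)\rangle$, with $\theta\in\Gamma$ and $\|\zeta\|_2=1$, such that $\max_{\alpha\in\mathcal A}\alpha(W)\ge\|W\|_{\rm op}/4$ for all $W$.*

*Proof.* We first find $\Theta\subset\Gamma$ with $|\Theta|\le ke^{C\tau}$ such that $\max_\Theta|h|\ge\frac12\max_\Gamma|h|$ for every complex trigonometric polynomial $h$ with spectrum in $S$.

If $\tau=k$, take a $\frac12$-net of the unit sphere of this space of polynomials, of size at most $25^k$. Let $\Theta$ contain a maximum point of each member.

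Otherwise $M=ke^\tau/2$. If $d<4\pi pn$, take $\Theta=\Gamma$. If not, take a subgrid of $\Gamma$ with gaps at most $1/(2pn)$ and $O(M)$ points. Bernstein's inequality on the torus, $\|\partial h/\partial\theta_a\|_\infty\le n\|h\|_\infty$, gives the claim. In both cases $|\Theta|=O(M)\le ke^{C\tau}$, since $\tau\ge\ln2$.

Applying the claim to the scalar projections of $\hat W$ gives $\max_\Theta\|\hat W\|_2\ge\frac12\|W\|_{\rm op}$. Now let $\theta$ range over $\Theta$, and let $\zeta$ range over a symmetric $\frac12$-net of the unit sphere of $\mathbb C^D$ of size at most $2\cdot25^D$. □

The second lemma supplies the term $\ln k$.

**Lemma 2.** *If $\theta_1,\dots,\theta_m$ are independent and uniform on $\Gamma$ and $m\ge256\ln k$, then single filters satisfy*

$$\mathbb E\sup_{\|w\|_{\rm op}\le1}\sum_i\epsilon_i|\hat w(\theta_i)|\gtrsim\sqrt{m\ln k}.$$

*Proof.* Let $j_0$ be the lexicographically first point of $S$. For $j\in S$, the function $h_j(\theta)=\frac12|e^{\mathrm ij_0\cdot\theta}+e^{\mathrm ij\cdot\theta}|$ is the magnitude response of an admissible filter, and

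$$h_j(\theta)^2=\tfrac12\big(1+\cos((j-j_0)\cdot\theta)\big).$$

For $j\neq j'$, neither $j-j'$ nor $j+j'-2j_0$ vanishes modulo $d$. The cosines are therefore orthogonal, and each has mean square at least $\frac12$. Hence

$$\mathbb E(h_j-h_{j'})^2\ge\tfrac14\mathbb E(h_j^2-h_{j'}^2)^2\ge\tfrac1{16}.$$

By Chernoff's bound, $\sum_i(h_j-h_{j'})^2(\theta_i)\ge m/32$ except with probability $e^{-m/128}\le k^{-2}$. With probability at least $\frac12$ this holds for all pairs, and (T2) applies. On the remaining event the supremum is nonnegative. □

## B PROOF OF THEOREM 2

We begin with a version of Assouad's argument.

**Lemma 3.** *Suppose that frequencies $\theta_1,\dots,\theta_m$, not necessarily distinct, satisfy*

$$\mathbb E\sup_{f\in F(S,D)}\sum_i\epsilon_i\,\mathbb E_{\nu_{\theta_i}}f\ge\kappa m$$

*for some $\kappa\in(0,1]$. Then $\mathcal R_N(S,D)\ge\frac{\kappa^2}{8}\min\{1,\sqrt{m/N}\}$.*

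*Proof.* Put $\eta=\frac\kappa4\min\{1,\sqrt{m/N}\}$. Given $\epsilon$, draw an index $i$ uniformly. Then draw $x\sim\nu_{\theta_i}$ and, independently, a label with mean $\eta\epsilon_i$.

Clipping a predictor to $[-1,1]$ does not increase its loss. A clipped predictor $h$ has risk $1-\frac\eta m\sum_i\epsilon_i\mathbb E_{\nu_{\theta_i}}h$. Averaged over $\epsilon$, the best risk in the class is thus at most $1-\eta\kappa$.

Flipping $\epsilon_i$ changes the law of the sample by at most $4N\eta^2/m$ in Kullback–Leibler divergence, even if the indices are revealed. By Pinsker's inequality, every clipped learner has

$$\mathbb E\big[\epsilon_i\,\mathbb E_{\nu_{\theta_i}}\hat h\big]\le\eta\sqrt{2N/m}\le\kappa/2.$$

Its average risk is at least $1-\eta\kappa/2$, so its average excess risk is at least $\eta\kappa/2$. □

Next we find many frequencies at which the complex response can follow random signs.

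**Lemma 4.** *There is a constant $c_0>0$ such that, if $m=\lfloor c_0kD/(D+\tau)\rfloor\ge1$, some $\alpha_1,\dots,\alpha_m\in\mathcal A$ satisfy*

$$\mathbb E\sup_{\|W\|_{\rm op}\le1}\sum_i\epsilon_i\alpha_i(W)\ge m/16.$$

*Proof.* The set $K=\operatorname{conv}\mathcal A$ is a symmetric convex body of dimension $kD$. By Lemma 1, the norm with unit ball $K$ satisfies $\|\alpha\|_K\le4\sup_{\|W\|_{\rm op}\le1}\alpha(W)$ for every functional $\alpha$. If the conclusion fails, then $\mathbb E\|\sum_i\epsilon_i\alpha_i\|_K\le m/4$ for all $\alpha_1,\dots,\alpha_m\in\mathcal A$.

Given $z\in K$, draw independent $\alpha_i\in\mathcal A$ with mean $z$. Symmetrization gives

$$\mathbb E\Big\|z-\frac1m\sum_i\alpha_i\Big\|_K\le\frac12.$$

So the translates of $K/2$ by averages of $m$ elements of $\mathcal A$ cover $K$. Comparing volumes,

$$2^{kD}\le\binom{|\mathcal A|+m-1}{m}\le\big(e(1+|\mathcal A|/m)\big)^m.$$

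We have $m\ge c_0k/(2(D+\tau))$. For $c_0\le1$, the logarithm of the right side is therefore at most

$$m(D+\tau)\big(C'+\ln(1/c_0)\big)\le c_0\big(C'+\ln(1/c_0)\big)kD,$$

where $C'$ does not depend on $c_0$. This is a contradiction when $c_0$ is small. □

The network sees magnitudes rather than complex responses. It remains to pass from one to the other.

*Proof of Theorem 2.* Lemma 2 with $m=\lceil256\ln k\rceil$, together with (5) and Lemma 3, gives $\mathcal R_N\gtrsim\min\{1,\sqrt{\ln k/N}\}$. This suffices if $kD/(D+\tau)<1/c_0$.

Otherwise take $m$ and the $\alpha_i$ from Lemma 4, and let $\theta_i$ be the frequency of $\alpha_i$. Let $W_\epsilon$ attain the supremum in that lemma, and put $z_i=\hat W_\epsilon(\theta_i)$. Then

$$\|z_i\|_2\le1,\qquad\sum_i\|\mathbb E\,\epsilon_iz_i\|_2\ge m/16.\tag{6}$$

Define a random real-linear functional on $\mathbb C^D$ by $L(z)=\operatorname{Re}(e^{\mathrm i\phi}\xi^\top z)$. Here $\phi$ is a uniform phase, and $\xi$ is independent and uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Let $\psi(z)=\mathbb E|L(z)|$. For real $z$, comparison with a Gaussian vector gives $\mathbb E|\xi^\top z|\ge\sqrt{2/\pi}\,\|z\|_2$, and Minkowski's inequality extends this to complex $z$. Since $\mathbb E|\cos\phi|=2/\pi$ and $(2/\pi)^{3/2}>\frac12$,

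$$\psi(z)\ge\tfrac12\|z\|_2,\qquad\mathbb EL(z)^2=\tfrac12\|z\|_2^2.\tag{7}$$

Let $U$ be a uniformly random orthogonal $D\times D$ matrix. Then $\|UW\|_{\rm op}=\|W\|_{\rm op}$, and (5) gives $\mathbb E_U\mathbb E_{\nu_\theta}f_{UW}=\frac12\psi(\hat W(\theta))$. By Lemma 3, it now suffices to prove

$$\Psi:=\mathbb E\sup_{\|W\|_{\rm op}\le1}\sum_i\epsilon_i\,\psi(\hat W(\theta_i))\gtrsim m.$$

Let $(\epsilon',z')$ be an independent copy of $(\epsilon,z)$, and set

$$J_i=\mathbb E\,\epsilon_i\epsilon_i'\Big[\psi\Big(\frac{z_i+z_i'}2\Big)-\psi\Big(\frac{z_i-z_i'}2\Big)\Big].$$

The layers $(W_\epsilon\pm W_{\epsilon'})/2$ are admissible, and $(\epsilon_i\epsilon_i')_i$ is a uniform sign vector. Hence $\sum_iJ_i\le2\Psi$.

With $\chi_s(a)=\operatorname{sgn}(a)\mathbf 1\{|a|>s\}$, real numbers satisfy

$$\frac{|a+a'|-|a-a'|}2=\int_0^\infty\chi_s(a)\chi_s(a')\,ds,\qquad a=\int_0^\infty\chi_s(a)\,ds.$$

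Put $q_i(s)=\mathbb E_\epsilon[\epsilon_i\chi_s(L(z_i))]$. By independence, $J_i=\mathbb E_L\int_0^\infty q_i^2$. Also $L(\mathbb E\epsilon_iz_i)=\int_0^\infty q_i$. Splitting this integral at $s=8$ and using $(|a|-8)_+\le a^2/32$, we get

$$|L(\mathbb E\epsilon_iz_i)|\le\Big(8\int_0^\infty q_i^2\Big)^{1/2}+\frac1{32}\mathbb E_\epsilon L(z_i)^2.$$

Averaging over $L$ and using (7) gives $\frac12\|\mathbb E\epsilon_iz_i\|_2\le\sqrt{8J_i}+\frac1{64}$. Summing over $i$ and using (6) gives $m/64\le(8m\sum_iJ_i)^{1/2}$. Therefore $\Psi\ge2^{-16}m$. □

## C PROOF OF THEOREM 3

With probability at least $\frac12$, the number $m$ of inputs drawn from $\nu$ is at least $N/2$. Since $\hat G_N\ge0$, we may condition on such a set of inputs. By Jensen's inequality we may average their phases, and the multipliers $g_i$ of all other inputs, inside the supremum. Their frequencies $\theta_1,\dots,\theta_m$ are independent and uniform.

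Gaussian averages dominate Rademacher averages up to a constant, so (5) and Lemma 2 give the term $\ln k$. For the other term, define

$$Y(w)=m^{-1/2}\sum_{i=1}^mg_i|\hat w(\theta_i)|.$$

By (5), it suffices to show that

$$\mathbb E\sup_{\|W\|_{\rm op}\le1}D^{-1/2}\sum_cY(w_c)\gtrsim\sqrt{kD/(D+\tau)}.\tag{8}$$

Let $B_i=(\cos((j-j')\cdot\theta_i))_{j,j'\in S}$. This matrix is positive semidefinite, with rank at most two, trace $k$ and mean $I$. It satisfies $a^\top B_iw=\operatorname{Re}\big(\overline{\hat a(\theta_i)}\hat w(\theta_i)\big)$. By (T5), if $C_0$ is large, then $\sum_iB_i\preceq2mI$ with probability at least $\frac12$. Fix such frequencies, and put

$$T=(mk)^{-1/2}\sum_ig_iB_i.$$

Then $\mathbb ET^2\preceq\frac1m\sum_iB_i\preceq2I$. Wick's formula and the inequality $\operatorname{tr}(B_iB_lB_iB_l)\le\operatorname{tr}(B_i^2B_l^2)$ give

$$\mathbb E\operatorname{tr}T^2\le k,\qquad\mathbb E\operatorname{tr}T^4\le3\operatorname{tr}\big((\mathbb ET^2)^2\big)\le6k.\tag{9}$$

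**Step 1: a random filter that correlates with the noise.** Let $a$ be an independent standard Gaussian vector in $\mathbb R^S$. Put $w=a+\delta Ta$ with $\delta=1/50$. Almost surely $\hat a(\theta_i)$ and $\hat w(\theta_i)$ are nonzero. Evaluating all transforms at $\theta_i$,

$$\frac{\partial|\hat w|}{\partial g_i}=\frac{\delta}{\sqrt{mk}}\operatorname{Re}\Big(\frac{\overline{\hat w}}{|\hat w|}\,\widehat{B_ia}\Big)\ge\frac{\delta}{\sqrt{mk}}\Big(\frac{\|B_ia\|_2^2}{|\hat a|}-2k\delta\,|\widehat{Ta}|\Big).$$

The inequality uses $\big|\hat w/|\hat w|-\hat a/|\hat a|\big|\le2|\hat w-\hat a|/|\hat a|$ and $|\widehat{B_ia}|^2=a^\top B_i^3a\le k^2|\hat a|^2$.

Let $a_1,a_2$ be the coordinates of $a$ along the top two eigenvectors of $B_i$. The top eigenvalue is at least $k/2$, so

$$\mathbb E\frac{\|B_ia\|_2^2}{|\hat a(\theta_i)|}\ge\frac{k^{3/2}}4\,\mathbb E\frac{a_1^2}{\sqrt{a_1^2+a_2^2}}\ge\frac{k^{3/2}}8.$$

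Also $\mathbb E\frac1m\sum_i|\widehat{Ta}(\theta_i)|\le(2\mathbb E\|Ta\|_2^2)^{1/2}\le\sqrt{2k}$. Gaussian integration by parts now gives

$$\mathbb EY(w)\ge\delta k\big(\tfrac18-2\sqrt2\,\delta\big)\ge k/800.$$

Let $A$ be an independent $D\times k$ standard Gaussian matrix, and put $W=A(I+\delta T)$. Then

$$\mathbb E\sum_cY(w_c)\ge kD/800,\qquad\mathbb E\|W\|_F^2\le2kD.\tag{10}$$

**Step 2: reducing the operator norm.** Fix $r\in(0,1)$. Obtain $T'$ from $T$ by setting to zero the eigenvalues that exceed $1/r$ in absolute value. Put $H=I+\delta T'$, so that $\|H\|\le2/r$. By (9),

$$\mathbb E\|W-AH\|_F^2\le D\delta^2r^2\,\mathbb E\operatorname{tr}T^4\le r^2kD/4.$$

Condition on $g$. For $\alpha\in\mathcal A$, the variable $\alpha(AH)$ is centered Gaussian with variance at most $4k/r^2$. Consider the closed convex set

$$K=\big\{A':\ |\alpha(A'H)|\le s\sqrt{k(D+\tau)}\ \text{ for all }\alpha\in\mathcal A\big\}.$$

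By (T3) and Lemma 1, a large enough $s$, depending only on $r$ and $p$, gives

$$\ln\frac1{\Pr(A\in K)}\le2|\mathcal A|\,e^{-s^2r^2(D+\tau)/8}\le\frac{r^4k}{64}.$$

Let $\tilde A$ be the point of $K$ nearest to $A$, and put $\tilde W=\tilde AH$. By (T4) and Jensen's inequality, $\mathbb E\|A-\tilde A\|_F^2\le r^4k/16$. Hence $\mathbb E\|AH-\tilde W\|_F^2\le r^2k/4$. With Lemma 1, this yields

$$\mathbb E\|W-\tilde W\|_F^2\le r^2kD,\qquad\|\tilde W\|_{\rm op}\le4s\sqrt{k(D+\tau)}.\tag{11}$$

**Step 3: the correction costs little.** The Gaussian process $Y$ satisfies $\mathbb E(Y(w)-Y(w'))^2\le2\|w-w'\|_2^2$. Let

$$\Delta=\sup\{|Y(w)-Y(w')|:\ \|w\|_2\le1,\ \|w-w'\|_2\le r\}.$$

The process of differences has radius at most $\sqrt2\,r$ and covering numbers at most $(C/\rho)^{2k}$ at scale $\rho$. Dudley's bound and Gaussian concentration give $(\mathbb E\Delta^2)^{1/2}\le C_1r\sqrt{k\ln(2/r)}$, with $C_1$ absolute.

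Since $Y$ is positively homogeneous,

$$|Y(w)-Y(w')|\le\Delta\big(\|w\|_2+\|w-w'\|_2/r\big)\quad\text{for all }w,w'.$$

By Cauchy–Schwarz, (10) and (11),

$$\mathbb E\sum_c|Y(w_c)-Y(\tilde w_c)|\le3C_1r\sqrt{\ln(2/r)}\;kD.$$

Choose the absolute constant $r$ so that this is at most $kD/1600$. Then $\mathbb E\sum_cY(\tilde w_c)\ge kD/1600$. Dividing $\tilde W$ by $4s\sqrt{k(D+\tau)}$ proves (8). □

## D PROOFS OF THEOREMS 1 AND 4

Fix inputs $x_1,\dots,x_N$. With independent standard normal variables $g_{i,l}$, define

$$X_j=\sum_{i,l}g_{i,l}\,x_i(l+j).$$

This is a stationary centered Gaussian process on $\mathbb Z_d^p$ with variance at most $N$. The following lemma removes the activation and the output layer.

**Lemma 5.** *For every compact set $\mathcal W\subset\mathbb R^S$ containing $0$,*

$$\mathbb E\sup_{w\in\mathcal W}\Big\|\sum_ig_i\sigma(w*x_i)\Big\|_2\lesssim\mathbb E\sup_{w\in\mathcal W}\langle w,X\rangle.$$

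*Proof.* Let $A_w$ be the matrix with columns $\sigma(w*x_i)$, and let $Z_w=\|A_wg\|_2$. For $B=A_w-A_{w'}$ we have $|Z_w-Z_{w'}|\le\|Bg\|_2$ and

$$\|B\|_F^2\le\sum_i\|(w-w')*x_i\|_2^2=\mathbb E\langle w-w',X\rangle^2.$$

Diagonalizing $B^\top B$ and using convexity gives $\mathbb E\exp\big(\|Bg\|_2^2/(4\|B\|_F^2)\big)\le\mathbb Ee^{g_1^2/4}=\sqrt2$. Apply (T1), noting that $Z_0=0$. □

*Proof of Theorem 1.* By Parseval's identity, $\sum_c\|w_c\|_2^2\le\|W\|_{\rm op}^2\le1$, so $\sum_c\|v_c\|_2\|w_c\|_2\le1$. By homogeneity of $\sigma$, the class $F(S,D)$ lies in the convex hull of the one-filter networks with $\|v\|_2,\|w\|_2\le1$. Lemma 5 bounds their complexity by a constant times $\frac1N\mathbb E\|(X_j)_{j\in S}\|_2\le\sqrt{k/N}$. □

For the shape (4), the operator norm controls a family of bilinear forms.

**Lemma 6.** *Let $w$ be supported on $S^+$ with $\|w\|_{\rm op}\le1$. For $r\le t$ and $s\le u$, put*

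$$A_{rs}(\theta)=\sum_{q\in Q}w_{q+\lambda_r+\lambda_{t+s}}\,e^{\mathrm iq\cdot\theta}.$$

*Then $\big|\sum_{r,s}\epsilon_r\epsilon_{t+s}A_{rs}(\theta_0)\big|\le2^{2+p/2}$ for every $\theta_0\in\Gamma$ and all signs $\epsilon_1,\dots,\epsilon_{t+u}$.*

*Proof.* We first show that, for $a,a'\in Q+Q$ and integers $|\eta_r|\le2$,

$$a-a'+\sum_r\eta_r\lambda_r\equiv0\pmod d\quad\Longrightarrow\quad\eta=0\ \text{ and }\ a=a'.\tag{12}$$

Each digit vector occurs on the left with a coefficient of absolute value at most two. Every coordinate is therefore smaller than $2n\le d$ in absolute value, and the congruence is an equality in $\mathbb Z^p$. Apply the linear map that sends each $\gamma_i$ to $2^i$. It sends $\lambda_r$ to $b4^r$, and it sends $a-a'$ to a number of absolute value less than $2b$. Since $2+2\sum_{1\le r<r_0}4^r<4^{r_0}$, there can be no largest index $r_0$ with $\eta_{r_0}\ne0$. This proves (12).

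Define a Riesz product and a kernel of de la Vallée Poussin type:

$$R(\theta)=\prod_{r=1}^{t+u}\big(1+\epsilon_r\cos(\lambda_r\cdot\theta)\big)\ge0,\qquad V=\frac1b\,\widehat{\mathbf 1_{Q+Q}}\;\overline{\widehat{\mathbf 1_Q}}.$$

Let $\mathbb E_\theta$ denote the average over $\Gamma$. By (12), every set $B\subset Q+Q$ satisfies $\mathbb E_\theta\big[|\widehat{\mathbf 1_B}(\theta-\theta_0)|^2R(\theta)\big]=|B|$. Since $Q\subset Q+Q$ and $|Q+Q|\le2^pb$, Cauchy–Schwarz gives

$$\mathbb E_\theta\big[|V(\theta-\theta_0)|R(\theta)\big]\le2^{p/2}.$$

Now expand $\hat w(\theta)\overline{V(\theta-\theta_0)}R(\theta)$. Its terms have frequencies

$$q+q'-a+\lambda_r+\lambda_{t+s}-\sum_i\eta_i\lambda_i,\qquad q,q'\in Q,\quad a\in Q+Q,\quad |\eta_i|\le1.$$

By (12), a term has nonzero average only if $a=q+q'$ and $\eta$ is the indicator of $\{r,t+s\}$. For each $q$ there are $b$ choices of $q'$. Hence

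$$\mathbb E_\theta\big[\hat w(\theta)\overline{V(\theta-\theta_0)}R(\theta)\big]=\frac14\sum_{r,s}\epsilon_r\epsilon_{t+s}A_{rs}(\theta_0).$$

Since $|\hat w|\le1$, the left side has modulus at most $2^{p/2}$. □

*Proof of Theorem 4.* If $\tau<16+2p$, the claim follows from Theorem 1. Otherwise define

$$B_{rs}(\theta)=\sum_{q\in Q}X_{q+\lambda_r+\lambda_{t+s}}\,e^{\mathrm iq\cdot\theta}.$$

For $w$ as in Lemma 6, Parseval's identity gives

$$\langle w,X\rangle=\mathbb E_\theta\sum_{r,s}\big(\operatorname{Re}A_{rs}\operatorname{Re}B_{rs}+\operatorname{Im}A_{rs}\operatorname{Im}B_{rs}\big)(\theta).\tag{13}$$

By stationarity, $\rho(\theta)^2=\mathbb E|B_{rs}(\theta)|^2$ does not depend on $r$ or $s$. Parseval's identity also gives $\mathbb E_\theta\rho(\theta)^2\le bN$.

Fix $\theta$. By stationarity again, the $t$ rows of $\operatorname{Re}B(\theta)$ have a common $u\times u$ covariance matrix $\Sigma$, whose diagonal entries are at most $\rho(\theta)^2$. Write row $r$ as $\Sigma^{1/2}Z_r$, where $Z_r$ is standard Gaussian in the range of $\Sigma$. Then

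$$\operatorname{Re}B_{rs}=\langle Z_r,\Sigma^{1/2}\mathbf e_s\rangle,\qquad\|\Sigma^{1/2}\mathbf e_s\|_2\le\rho(\theta).$$

By Lemma 6 and (T6),

$$\mathbb E\sup_w\sum_{r,s}\operatorname{Re}A_{rs}\operatorname{Re}B_{rs}\lesssim\rho(\theta)\,\mathbb E\max_{r\le t}\|Z_r\|_2\le\rho(\theta)\big(\sqrt u+\sqrt{2\ln t}\big).$$

The last step uses Gaussian concentration for each $\|Z_r\|_2$ and needs no independence between the rows. The imaginary parts obey the same bound. Since $u\ge\ln t$, averaging over $\theta$ in (13) gives $\mathbb E\sup_w\langle w,X\rangle\lesssim\sqrt{buN}$.

By the choice of parameters, $bu\le u+2k/t\lesssim\ln k+k/\tau$. Since $S^*\subset S^+$, Lemma 5 yields

$$G_N(S^*,1)\lesssim\sqrt{(\ln k+k/\tau)/N}.$$

Finally, each row of an admissible layer has operator norm at most one, and $\sum_c\|v_c\|_2\le\sqrt D$. Hence $G_N(S^*,D)\le\sqrt D\,G_N(S^*,1)$. Together with Theorem 1, this proves Theorem 4. □
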